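# An Exactly Truthful Multi-Slot Bandit Mechanism with Asymptotically Minimal Welfare Loss

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a sponsored search auction that learns click-through rates while selling $K$ slots of different quality. Truthful bidding maximizes an advertiser's expected utility in every individual round. Every click costs between zero and the bid, and no time horizon is needed.

On every fixed instance, the expected welfare lost in the first $T$ rounds is $(C+o(1))\log T$ for an explicit constant $C$. No consistent learning algorithm has a smaller constant, even if it is told the advertisers' values. This strengthens the main result of Gonen and Pavlov, in which truthfulness holds with high probability and the loss is bounded up to constant factors.

## 1. INTRODUCTION

A search engine that sells clicks is missing two kinds of information. The value of a click is known to the advertiser, who must be given a reason to disclose it. The *click-through rate (CTR)* of an ad is known to nobody, and is learned by displaying the ad in place of others that may be better. We ask how much the first problem adds to the cost of the second.

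Gonen and Pavlov [9] studied this question for slots of different quality, combining successive elimination with the ladder prices of [1]. They argue that their auction is truthful with high probability, and they bound its sampling cost up to constant factors. They also state truthfulness in expectation without proof. Later authors observed that the auction is not guaranteed to be truthful (see [8]).

Exact truthfulness has since been obtained in two main ways. The first separates sampling from selling [4, 6]. Gatti et al. [8] carry this over to several slots, with worst-case loss $\tilde O(T^{2/3})$. Such a mechanism can have logarithmic loss when a lower bound on the gaps between advertisers is known [16]. Without that bound, it needs a sampling period that grows faster than $\log T$ to handle every instance.

The second way is the random perturbation of bids due to Babaioff, Kleinberg and Slivkins [3]. For one slot it gives worst-case loss $\tilde O(\sqrt T)$ and gap-dependent loss $O(\log T)$. Hu and Simchi-Levi [11] recently obtained the square-root rate for adversarial clicks. These mechanisms sometimes pay the advertisers. With perturbation probability $\mu$, the rebate per click can be $1/\mu-1$ times the bid, and logarithmic loss calls for $\mu=O(\log T/T)$.

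Without incentives, the best coefficient of $\log T$ is understood [13, 10, 5]. Lagrée, Vernade and Cappé [12] identified the lower bound for slots of different quality. Meeting it requires sampling each losing ad in the right slot, which need not be the last. In an auction this slot depends on the bids, so its choice must also be protected from manipulation.

We show that an exactly truthful auction without rebates attains this coefficient on every instance, including instances with ties. To our knowledge this is new even for one slot.

Our notion of truthfulness is the round-by-round one of [9, Lemma 1], with expectation over the clicks and the mechanism's coins. The mechanisms of [3, 11] are truthful for each realization of the clicks, which we do not claim. Our loss bound fixes the instance and lets $T$ grow. It is not uniform in the gaps and gives no $\sqrt T$ worst-case bound.

Several of our tools are borrowed. Estimating first and then verifying goes back at least to [10]. Our price estimator combines randomized telescoping [17] with the averaging used by Nacu and Peres [15] for Bernoulli factories, which were applied to mechanism design in [7]. Treating expected payments as polynomials in the CTRs, and estimating them in a rarely used branch, comes from [4]. We add three things: a proof that optimal sampling is monotone in the bids, bounded prices that cost $o(\log T)$ samples, and a correction of both allocations and payments that needs no rebate.

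**Organization:** Section 2 gives the model and the theorem. Section 3 explains the ideas for one slot. Section 4 defines the mechanism, Section 5 proves the theorem, and Section 6 lists open questions.

## 2. THE MODEL

There are $n$ risk-neutral advertisers and $1\le K<n$ slots. Advertiser $i$ has a private value $v_i\in(0,1]$ per click and an unknown CTR $\alpha_i\in(0,1]$. It submits one bid $b_i\in(0,1]$ before the first round.

The slots have known qualities $1=\theta_1\ge\dots\ge\theta_K>0$, which correspond to the products $\beta_2^1\cdots\beta_j^1$ of [9]. Put $\theta_{K+1}=0$ and $\delta_j=\theta_j-\theta_{j+1}$.

In each round the mechanism shows a *page*: distinct ads in some or all of the slots, each with a price per click. Ad $i$ in slot $j$ is clicked with probability $\theta_j\alpha_i$, independently of everything else. At price $p$, we say that it receives *exposure* $\theta_j$ and *charge* $\theta_jp$. Expected exposure $y$ and expected charge $c$ give expected utility $\alpha_i(v_iy-c)$.

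Fix $\alpha$ and the other bids. A pair $(y,c)$ of functions of $i$'s bid is *truthful* if $vy(v)-c(v)\ge vy(u)-c(u)$ for all $u,v$. Sums and bid-independent mixtures of truthful pairs are truthful. We use two standard examples.

- **Myerson prices** [14, 2]. Let $y\ge0$ be nondecreasing. Set $p(u)=u-\frac1{y(u)}\int_0^uy$, or $p(u)=0$ if $y(u)=0$. Then $0\le p(u)\le u$ and $(y,py)$ is truthful. If $y$ is a step function, $p(u)$ is at most the location of its last jump in $(0,u]$, and is zero if there is none.
- **The ladder auction** [1]. Given positive bid-independent weights $g_k$, rank the ads by the scores $s_k=b_kg_k$. The ad $i$ of rank $r\le K$ gets slot $r$ at price
$$\frac1{\theta_rg_i}\sum_{j=r}^K\delta_j\,s_{(j+1)},\tag{1}$$
where $s_{(j)}$ is the $j$th highest score. This auction is truthful and its prices lie in $[0,b_i]$.

Ties in rankings are always broken by index.

### 2.1 The Bandit Problem

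Let $w_i=v_i\alpha_i$. When discussing welfare, we number the ads so that $w_1\ge\dots\ge w_n$. Let $R(T)$ be $T\sum_{j\le K}\theta_jw_j$ minus the expected value of the clicks in the first $T$ rounds under truthful bids. An algorithm is *consistent* if $R(T)=o(T^\gamma)$ for every instance and every $\gamma>0$.

Call $k$ a *loser* if $w_k<w_K$. Inserting it in slot $j$ of an optimal page, and moving the ads from that slot onward down by one, loses
$$D_{k,j}=\sum_{f=j}^K\delta_f(w_f-w_k).$$
Write $d(p,q)=p\log\frac pq+(1-p)\log\frac{1-p}{1-q}$, and define
$$d_{k,j}=d\Big(\theta_j\alpha_k,\ \theta_j\frac{w_K}{v_k}\Big),\qquad C(v,\alpha)=\sum_{k:\ w_k<w_K<v_k}\ \min_{j\le K}\frac{D_{k,j}}{d_{k,j}}.$$

The choice of slot matters. With $\theta=(1,\frac12)$, unit values and $\alpha=(0.9,0.9,0.1)$, the ratio is about $0.46$ in the first slot and $0.98$ in the second.

**Theorem 1.** *For all $n$, $K$ and $\theta$ there is a randomized mechanism, independent of any horizon, with the following properties.*

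1. *For every round $t$, every $\alpha$ and all bids of the others, bidding $v_i$ maximizes advertiser $i$'s expected utility in round $t$.*
2. *On every run, every price per click quoted to advertiser $i$ lies in $[0,b_i]$.*
3. *For every $v$ and $\alpha$, $\ \lim_{T\to\infty}R(T)/\log T=C(v,\alpha)$.*

*Every consistent algorithm, even one that knows $v$, has $\liminf R(T)/\log T\ge C(v,\alpha)$.*

By part 1, truthful bidding is optimal for any horizon and any discount factor, even if these are private. The final statement is the bound of [12] adapted to unequal values. We include its proof for completeness.

## 3. ILLUSTRATION FOR A SINGLE SLOT

This section is informal. Let $\ell\approx\log_2t$ at time $t$.

A bid-independent *pilot* of $\sqrt\ell$ impressions per ad nominates a leader. Every other ad is then *tested* just often enough to confirm, with error below $1/t$, that it is worse. The pilot and the bids fix the number of tests, so we can check directly that a higher bid brings more exposure. The tests account for the whole leading term of the loss.

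For the remaining rounds we would like to run a second-price auction with CTRs estimated from a *survey* of $m\approx\ell^{3/2}$ impressions per ad. That auction is truthful, but surveying the losers is too expensive. The tests already tell us who would win it, so only the price is missing, and an unbiased estimate of the price suffices. The estimate must lie between zero and the bid. The tests certify a margin between the winner and the rest, and this margin leaves room for an estimator that uses about $\sqrt m=o(\ell)$ impressions on average.

The resulting mechanism differs from a truthful one only when the pilot, the survey or a test is misleading. The expected difference is a polynomial in $\alpha$ that has low degree and is uniformly tiny. Such a polynomial has a uniformly tiny unbiased estimator. A rare *audit* evaluates this estimator, and one page per advertiser then cancels the difference exactly.

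## 4. POSITION AUCTION WITH CERTIFIED TESTS (PACT)

Stage $\ell$ consists of the rounds $2^\ell\le t<2^{\ell+1}$. At the start of a stage the mechanism prepares $2^\ell$ pages, and it shows them in uniformly random order.

Let $\ell_0$ be a sufficiently large constant depending only on $n$ and $\theta$. Before stage $\ell_0$, the ads take turns appearing alone in slot 1 for free. For $\ell\ge\ell_0$ set
$$\eta=\frac1{\log\log\ell},\qquad h=\lceil\log_4\ell^{3/2}\rceil,\qquad m=4^h,\qquad h_0=\lceil\log_2\eta^{-4}\rceil .$$
We add a subscript $\ell$ when needed. Write $[x]$ for the point of $[\eta,1]$ nearest to $x$.

Before the first round, draw $J\in\{1,2,\dots\}$ with $\Pr[J=j]=2^{-j}$. Put $N_\ell=4^{\min(h,\,h_0+J)}$, which is nondecreasing in $\ell$.

**The pilot ranking.** At the start of stage $\ell$, each ad has had $\lceil\sqrt\ell\rceil$ pilot impressions in slot 1. The first of these come from the initial stages. Let $a_k=[\text{pilot click frequency of }k]$, and rank the ads by $x_k=b_ka_k$. The first $K$ are *leaders* and the others are *trailers*. Put
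$$\omega=x_{(K)},\qquad\tau_r=(1-r\eta^2)\,\omega\quad(r=1,\dots,5).$$
A trailer $k$ is *near* if $x_k>(1-\eta)\omega$. It is *remote* if $x_k\le(1-2\eta)\omega$ and $\ell>\ell_0^2$. The *default page* is the ladder auction with weights $a_k$.

**Insertion blocks.** An insertion block of capacity $Q$ has $nQ$ pages. It is described by a *plan*, which gives each trailer $k$ a number $\nu_k\le Q$ and a slot $j_k$. On $\nu_k$ pages, $k$ occupies slot $j_k$ and the first $K-1$ leaders fill the other slots in order. Fractional numbers are rounded independently to adjacent integers, preserving their means. The remaining pages, at least $Q$ of them, show the leaders in order.

Table 1 lists the blocks of a stage. Their sizes depend on neither bids nor clicks.

> 1. **Pilot block.** Extend each pilot sample to size $\lceil\sqrt{\ell+1}\rceil$, showing the ad alone in slot 1 for free.
> 2. **Test block.** Use an insertion block of capacity $\ell$, planned by Table 2.
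> 3. **Survey block.** Use an insertion block of capacity $m$, planned by Table 3.
> 4. **Audit block** ($n^2(\ell+1)^{12}$ pages). With probability $\pi_{\ell+1}=(\ell+1)^{-14}$, *audit stage $\ell+1$*: show each ad alone in slot 1 for free, $n(\ell+1)^{12}$ times. Otherwise use default pages.
> 5. **Correction block** ($n$ pages). If stage $\ell$ was audited, follow Table 5. Otherwise use default pages.
> 6. **Main block.** Fill the stage with copies of the page that Table 4 produced at the end of stage $\ell-1$. In stage $\ell_0$, use default pages.

**Table 1: The pages of stage $\ell$**

> For each trailer $k$:
>
> 1. If $k$ is near, set $(\nu_k,j_k)=(\ell,K)$.
> 2. Otherwise, if $b_k\le\tau_5$, set $(\nu_k,j_k)=(0,K)$.
> 3. Otherwise $k$ is *tested*. Put
> $$q_k=(1-5\eta^2)\min\{1,\omega/b_k\},\qquad\nu_{k,j}=\frac{(1+\eta)\log2}{d(\theta_ja_k,\theta_jq_k)},\qquad\hat D_{k,j}=\sum_{f=j}^K\delta_f(x_{(f)}-x_k).$$
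> Let $j_k$ be the smallest $j$ minimizing $\nu_{k,j}\hat D_{k,j}$, and set $\nu_k=\nu_{k,j_k}$.
>
> Each impression of $k$ planned in step 3 is a *test*. Its *evidence* is $\log(a_k/q_k)$ if the ad is clicked, and $\log\frac{1-\theta_{j_k}a_k}{1-\theta_{j_k}q_k}$ otherwise.

**Table 2: Planning the tests**

A tested ad has $q_k\ge(1-5\eta^2)^2\omega/b_k\ge(1+\eta/2)a_k$, so $q_k-a_k\ge\eta^2/2$. By Pinsker's inequality,
$$d(\theta_ja_k,\theta_jq_k)\ge\theta_K^2\eta^4/2,\qquad\nu_k=O(\eta^{-4})\le\theta_K\ell.\tag{2}$$

**Survey records.** When an ad appears in slot $j$ in the survey block, its click indicator is multiplied by an independent Bernoulli$(\theta_K/\theta_j)$ bit. The result is appended to the ad's *record*, unless the record already has $m_\ell$ entries. Records are kept from stage to stage.

We may therefore regard the record of $k$ as an i.i.d. Bernoulli$(\theta_K\alpha_k)$ sequence that is drawn in advance and revealed in order. These sequences are independent of one another, the pilot, the tests and $J$. Put
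$$g_k(N)=\big[\theta_K^{-1}\cdot\text{mean of the first }N\text{ entries of }k\text{'s record}\big].$$

> The *window* consists of the stages $\ell'$ with $\ell/\log\ell\le\ell'<\ell$. A stage $\ell>\ell_0^2$ is *certified* if both of the following hold.
>
> 1. Each leader $i$ was not remote in stage $\ell-1$, and $b_ig_i(m_{\ell-1})\ge\tau_1$.
> 2. For each remote $k$ with $b_k>\tau_4$, every test of $k$ in the window used a value $q_k\le\tau_4/b_k$, and the total evidence of these tests is at least $\ell\log2+\sqrt\ell$.
>
> All survey insertions use slot $K$. The *nominal plan* sets $\nu_k=N_\ell-N_{\ell-1}$ for remote trailers and $\nu_k=m$ for the others. Use it if the stage is certified. Otherwise set $\nu_k=m$ for all trailers.

**Table 3: Certification and the survey**

By induction, every record has at least $N_\ell$ revealed entries after stage $\ell$. It has $m_\ell$ revealed entries unless the ad is remote and the stage is certified.

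**Prices in insertion blocks.** Fix the pilot data, $J$ and the other bids. Let $y(u)$ be the expected exposure of $i$ in the block if it bids $u$. For the survey block, compute $y$ from the nominal plan, whichever plan is actually used. Throughout the block, $i$ pays the Myerson price of $y$. Claim 2 shows that $y$ is nondecreasing.

> The *ideal page* is the ladder auction with weights $g_k(m)$. If stage $\ell$ is not certified or has no remote ads, all these weights are known, and we output the ideal page. Otherwise:
>
> 1. Fill the slots by ranking the non-remote ads by $b_kg_k(m)$. Let $z_0$ be the $(K+1)$st score among them, or $0$ if there is none.
> 2. For $h_0\le\lambda\le h$ define
> $$F_\lambda=\max\Big\{z_0,\ \min\big\{\tau_3,\ \max_{k\text{ remote}}b_kg_k(4^\lambda)\big\}\Big\}.$$
> For $\lambda>h_0$, let $\bar F_{\lambda-1}$ be the average of $F_{\lambda-1}$ over all reorderings of the first $4^\lambda$ entries of each remote record.
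> 3. Set $\hat z=F_{h_0}+2^J(F_{h_0+J}-\bar F_{h_0+J-1})$ if $h_0+J\le h$, and $\hat z=F_{h_0}$ otherwise. This needs at most $N_\ell$ entries of each remote record.
> 4. Price by (1) with $\hat z$ in place of $s_{(K+1)}$. Lower any price above $b_i$ to $b_i$.

**Table 4: The main page of stage $\ell+1$, using the quantities of stage $\ell$**

**Corrections.** For $\ell>\ell_0$, compare the actual survey and main blocks of stage $\ell$ with *reference blocks*, which always use the nominal plan and the ideal page. At the submitted bids, let $\varphi_i(\alpha)$ be $i$'s expected exposure in the reference blocks minus that in the actual blocks. Let $\psi_i(\alpha)$ be the corresponding difference in expected charge. These expectations are over the whole run and are defined for all $\alpha\in[0,1]^n$.

The blocks being compared do not depend on audits or corrections. They depend on at most $\ell^3$ observations of each ad, and each observation has success probability linear in that ad's CTR. Hence $\varphi_i$ and $\psi_i$ are known polynomials of degree at most $\ell^3$ in each variable.

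> For each advertiser $i$:
>
> 1. From the audit clicks, compute the unbiased estimates $\tilde\varphi_i,\tilde\psi_i$ given by Claim 6.
> 2. With $S_i=\{k\ne i:\eta^2b_k\le b_i\}$, put
> $$y_i^0=\frac14+\frac{|S_i|}{2n},\qquad c_i^0=\frac1{2n}\sum_{k\in S_i}\eta^2b_k,$$
> $$y_i=y_i^0+\tilde\varphi_i/\pi_\ell,\qquad c_i=c_i^0+\tilde\psi_i/\pi_\ell.$$
> 3. With probability $y_i$, the $i$th page shows $i$ alone in slot 1 at price $c_i/y_i$. Otherwise it is blank.

**Table 5: The correction pages**

## 5. THE PACT ANALYSIS

We write $\varepsilon_\ell$ for any bound that is $O(\ell^{-c})$ for every $c$ and depends only on $\ell$, $n$ and $\theta$. In Section 5.1, all estimates are uniform over the bids and over $\alpha\in[0,1]^n$, and their constants do not depend on $\ell_0$. Thus one choice of $\ell_0$ makes all the inequalities hold.

### 5.1 Truthfulness

**Lemma 1.** *PACT is well defined and satisfies parts 1 and 2 of Theorem 1.*

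The proof uses six claims. Claims 1 and 2 establish monotonicity of the insertion blocks. Claims 3–5 show that $\varphi_i$ and $\psi_i$ are small. Claim 6 lets us cancel them.

**Claim 1.** *Fix $a\in(0,1)$. For $q\in(a,1)$ and positive $D_1,\dots,D_K$, put $I_j=d(\theta_ja,\theta_jq)$, and let $j^*$ be the smallest minimizer of $D_j/I_j$. Suppose that $q$ weakly increases and every ratio $D_j/D_{j'}$ with $j<j'$ weakly decreases. Then both $1/I_{j^*}$ and $\theta_{j^*}/I_{j^*}$ weakly decrease.*

*Proof.* Differentiating in $q$ shows that
$$I_j=\theta_j\int_a^q\frac{x-a}{x(1-\theta_jx)}\,dx.\tag{3}$$
For $j<j'$, the ratio $(1-\theta_{j'}x)/(1-\theta_jx)$ of the integrands is nondecreasing in $x$. So $I_j/I_{j'}$ is nondecreasing in $q$, and $(D_j/I_j)/(D_{j'}/I_{j'})$ weakly decreases under the change.

The old minimizer therefore remains at least as good as every later slot. Hence $j^*$ cannot increase, and $\theta_{j^*}$ cannot decrease. By (3), both $I_j$ and $I_j/\theta_j$ are nondecreasing in $q$ and in $\theta_j$. ∎

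**Claim 2.** *Fix the pilot data, $J$ and the other bids. Advertiser $i$'s expected exposure is nondecreasing in $b_i$, both in the test block and in the nominal survey block.*

*Proof.* Let $Q$ be the capacity. As a trailer, $i$ has exposure $\theta_{j_i}\nu_i\le\theta_KQ$, using (2). As the leader of rank $r$, it has exposure
$$nQ\theta_r-\delta_r\sum_{k\text{ trailer}}\nu_k\mathbf 1[j_k\le r].\tag{4}$$
This is at least $\theta_KQ$ and lies in $[nQ\theta_{r+1},nQ\theta_r]$. So becoming a leader, or moving up among the leaders, never reduces exposure. It remains to consider bid changes that leave $i$ a trailer or leave its rank as a leader unchanged.

Consider first the survey block. If $i$ is a trailer, $\omega$ is fixed, and raising $b_i$ can only end its remoteness. This raises $\nu_i$ to $m$. If $i$ is a leader, raising $b_i$ weakly raises $\omega$. This can only make more trailers remote, which increases (4).

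For the test block, observe that for a tested $k$ and $j<j'$,
$$\frac{\hat D_{k,j}}{\hat D_{k,j'}}=1+\sum_{f=j}^{j'-1}\frac{\delta_f}{\theta_{j'}}\cdot\frac{x_{(f)}-x_k}{\bar x-x_k},\qquad\text{where }\ \bar x=\frac1{\theta_{j'}}\sum_{f=j'}^K\delta_fx_{(f)}.$$
In each term $x_k<\bar x\le x_{(f)}$. The ratio therefore weakly decreases when $x_k$ falls or $x_{(K)}$ rises. There are three cases.

*Advertiser $i$ is a trailer.* As $b_i$ falls, $i$ can only move forward in the sequence near, tested, not shown. While it is tested, $q_i$ weakly rises and the ratios weakly fall. By Claim 1, its exposure $\theta_{j_i}\nu_i$ weakly falls. By (2), exposure also weakly falls at the transitions.

*Advertiser $i$ has rank $K$.* As $b_i$ rises, so does $\omega=x_{(K)}$. Each trailer moves forward in the same sequence, and while it is tested Claim 1 applies. Every $\nu_k$ thus weakly falls. All indicators in (4) equal one, so (4) weakly rises.

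*Advertiser $i$ has rank $r<K$.* Now $\omega$, the set of tested ads and all $\nu_{k,j}$ are fixed. The objective $\nu_{k,j}\hat D_{k,j}$ is affine in $x_i$, with slope $\delta_r\nu_{k,j}\mathbf 1[j\le r]$. In a minimum of affine functions, the slope of the minimizer is nonincreasing in the argument. These slopes are exactly the terms that tested ads subtract in (4). ∎

Put $\bar\alpha_k=\max\{\alpha_k,\eta\}$, with $\eta=\eta_\ell$. We use two accuracy events.

- $\mathcal A_\ell$: in stage $\ell$ and in every stage of its window, each pilot estimate $a_k$ is within $2\eta^7$ of $\bar\alpha_k$.
- $\mathcal B_\ell$: each of $g_k(m_{\ell-1})$ and $g_k(m_\ell)$ is within $\eta^7$ of $\bar\alpha_k$.

Since $\bar\alpha_k\ge\eta$, these are relative errors of $O(\eta^6)$. In the window, $0\le\eta_{\ell'}-\eta=O(1/\log\ell)\le\eta^7$, and the pilot has size at least $\sqrt{\ell/\log\ell}$. Also $m_{\ell-1}\ge(\ell-1)^{3/2}$. Hoeffding's inequality therefore gives
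$$\Pr[\mathcal A_\ell^c]\le\varepsilon_\ell,\qquad\Pr[\mathcal B_\ell^c]\le2^{-\ell}\varepsilon_\ell.\tag{5}$$

**Claim 3.** *Let $\ell>\ell_0^2$.*

*(a) Stage $\ell$ is certified with probability at least $1-\varepsilon_\ell$.*

*(b) Outside an event of probability $2^{-\ell}\varepsilon_\ell$, certification implies that $b_ig_i(m)>\tau_2$ for all leaders $i$ and $b_kg_k(m)<\tau_3$ for all remote $k$.*

*Proof.* (a) On $\mathcal A_\ell$, each pilot score varies over the window by a factor $1+O(\eta^6)$, and hence so does $\omega$. Condition 1 of Table 3 thus holds on $\mathcal A_\ell\cap\mathcal B_\ell$.

Condition on pilot data in $\mathcal A_\ell$, and let $k$ be remote with $b_k>\tau_4$. In each stage of the window, $k$ was a trailer and was not near, and that stage's $\tau_5$ was at most the current $\tau_4$. So $k$ was tested in each of these stages, with $b_kq_k\le\tau_4$.

Consider one such test, with parameters $a,q,\theta$. Its two possible evidence values have opposite signs and differ by at most $3\log(1/\eta)\le1/\eta$. Its mean evidence is decreasing in $\alpha_k$ and equals $d(\theta a,\theta q)$ at $\alpha_k=a$. Since $\alpha_k\le a+2\eta^7$, (2) shows that the mean is at least
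$$d(\theta a,\theta q)-2\eta^6\ge(1-O(\eta^2))\,d(\theta a,\theta q).$$

The evidence from one stage therefore has mean at least $(1+\eta/2)\log2$ and absolute value $O(\eta^{-5})$. Given the pilot, different stages are independent. There are at least $\ell-\ell/\log\ell-1$ of them, so the total mean exceeds $\ell\log2+\sqrt\ell$ by at least $\eta\ell/4$. By Hoeffding's inequality, condition 2 fails with probability $\exp(-\Omega(\eta^{12}\ell))\le\varepsilon_\ell$.

(b) Let $Z_k$ be the total evidence of those tests of $k$ in the window that used $q\le\alpha_k$. For such a test, the exponential of the evidence has mean
$$\theta\alpha_k\frac aq+(1-\theta\alpha_k)\frac{1-\theta a}{1-\theta q}\le1,$$
because the left side is decreasing in $\alpha_k$ and equals one at $\alpha_k=q$. The tests are independent given the pilot and the roundings. Hence $\mathbb Ee^{Z_k}\le1$, and
$$\Pr\big[Z_k\ge\ell\log2+\sqrt\ell\,\big]\le2^{-\ell}e^{-\sqrt\ell}.$$

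Exclude these $n$ events and $\mathcal B_\ell^c$, and suppose that the stage is certified. If a remote $k$ had $b_k\alpha_k>\tau_4$, all its tests in the window would count towards $Z_k$. Condition 2 would then give an excluded event. So $b_k\alpha_k\le\tau_4$. Also $b_k\eta\le x_k\le\tau_4$. Thus $b_kg_k(m)\le(1+\eta^6)\tau_4<\tau_3$.

For a leader, condition 1 and $\mathcal B_\ell$ give $b_ig_i(m)\ge(1-O(\eta^6))\tau_1>\tau_2$. ∎

**Claim 4.** *Suppose that steps 1–4 of Table 4 are used, and let $\beta$ be the highest remote bid. Then*
$$|\hat z-F_{h_0}|\le\eta^3\beta\qquad\text{and}\qquad0\le\hat z\le\max\{z_0,\tau_2\}.$$
*Given the pilot, the tests and the non-remote records, $\hat z$ and $F_h$ have the same expectation.*

*Proof.* Reorder $4^\lambda$ bits at random. The mean of the first $4^{\lambda-1}$ is unbiased for the overall mean and has variance at most $4^{-\lambda}$. The function defining $F_\lambda$ is $(\beta/\theta_K)$-Lipschitz in the mean of each remote record. For every realization of the records, it follows that
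$$|F_\lambda-\bar F_{\lambda-1}|\le n\beta2^{-\lambda}/\theta_K.$$
Hence $|\hat z-F_{h_0}|\le n\beta2^{-h_0}/\theta_K\le\eta^3\beta$.

Remoteness gives $\eta\beta\le(1-2\eta)\omega\le\tau_3$. So $F_{h_0}\ge\eta\beta$, and $\hat z\ge0$. If $z_0\ge\tau_3$, all $F_\lambda$ and $\bar F_\lambda$ equal $z_0$, and so does $\hat z$. Otherwise $\hat z\le\tau_3+\eta^2\omega=\tau_2$.

The conditioning determines the remote set, the certification, $z_0$ and $\tau_3$. It leaves $J$ and the remote records independent, with their original laws. By exchangeability $\mathbb E\bar F_{\lambda-1}=\mathbb EF_{\lambda-1}$. Averaging over $J$ gives
$$\mathbb E\hat z=\mathbb EF_{h_0}+\sum_{\lambda=h_0+1}^h(\mathbb EF_\lambda-\mathbb EF_{\lambda-1})=\mathbb EF_h.\qquad∎$$

Bids can be arbitrarily small, so the error in charges must be bounded on the right scale. Let $\beta_i=\max_{k\in S_i}b_k$, with $S_i$ as in Table 5, and let $\beta_i=0$ if $S_i$ is empty.

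**Claim 5.** *In every stage $\ell>\ell_0$ and for all $\alpha\in[0,1]^n$, we have $|\varphi_i(\alpha)|\le\varepsilon_\ell$ and $|\psi_i(\alpha)|\le\beta_i\varepsilon_\ell$.*

*Proof.* We first show that all prices of $i$ in the compared blocks are at most $2\beta_i/\eta$.

The nominal survey exposure is a step function of $i$'s bid $u$. It jumps only where $ua_i$ equals $x_k$ or $(1-2\eta)^{\pm1}x_k$ for some $k\ne i$. There $\eta b_k/2\le u\le2b_k/\eta$. A jump at $u\le b_i$ thus has $k\in S_i$ and $u\le2\beta_i/\eta$, which bounds the Myerson price.

On a main page, all weights lie in $[\eta,1]$, since $\eta_{\ell-1}\ge\eta$. An ad $k$ ranked below $i$ has $\eta b_k\le b_i$, so its score is at most $\beta_i$. When $\hat z$ is used, any displayed ad $i$ precedes all remote ads in the pilot ranking, so $\beta\le\beta_i$. Claim 4 then gives $\hat z\le2\beta_i$, and also $F_h\le\beta_i$. Formula (1) yields the price bound, whether it uses the true score, $\hat z$ or $F_h$.

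The actual and reference survey blocks differ only if some ad is remote and certification fails. This has probability at most $\varepsilon_\ell$ by Claim 3(a), and the block has only $nm=O(\ell^{3/2})$ pages. Its contribution satisfies the required bounds.

For the main block, use the notation of stage $\ell-1$. Let $G$ be the event that $\hat z$ is used and all leaders have $b_kg_k(m)>\tau_2$. This event is determined by the variables conditioned on in Claim 4. On $G$, the estimate $\hat z$ is at most the $K$th score, so no price is lowered. Each charge is then affine in $\hat z$, with coefficients determined by those same variables. Replacing $\hat z$ by $F_h$ on $G$ therefore preserves expected charges.

Outside the exceptional event of Claim 3(b), $G$ holds whenever $\hat z$ is used. In that case no remote ad belongs to the ideal top $K$, and $F_h$ is the ideal $(K+1)$st score. So after the replacement, the page equals the ideal page except with probability $2^{-\ell}\varepsilon_\ell$. The block has at most $2^\ell$ pages, which completes the proof. ∎

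The last claim is a standard consequence of Markov's inequality for polynomials. That inequality says that a univariate polynomial $P$ of degree at most $L$ satisfies $\|P'\|\le2L^2\|P\|$ in the supremum norm on $[0,1]$.

**Claim 6.** *Let $P$ be a polynomial on $[0,1]^n$ of degree at most $L$ in each variable. From $M=nL^4$ independent Bernoulli$(\alpha_k)$ samples for each $k$, one can compute an unbiased estimate of $P(\alpha)$ whose absolute value never exceeds $2\|P\|$.*

*Proof.* Let $B_kP(\alpha)$ be the expectation of $P$ when $\alpha_k$ is replaced by its sample mean. The $r$th binomial moment has degree at most $r$ in $\alpha_k$, so $B_k$ maps our space of polynomials into itself. It has norm at most one. By Taylor's theorem and Markov's inequality,
$$\|B_kP-P\|\le\frac{\|\partial_k^2P\|}{8M}\le\frac{4L^4\|P\|}{8M}=\frac{\|P\|}{2n}.$$
Thus $B=B_1\cdots B_n$ is within $1/2$ of the identity, and $\|B^{-1}\|\le2$. Evaluate $B^{-1}P$ at the vector of sample means. ∎

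*Proof of Lemma 1.* The audit supplies the samples that Claim 6 needs for $L=\ell^3$. Since $1/\pi_\ell$ is polynomial in $\ell$, Claims 5 and 6 give, on every run,
$$\frac{|\tilde\varphi_i|}{\pi_\ell}\le\frac18,\qquad\frac{|\tilde\psi_i|}{\pi_\ell}\le\frac{\eta^2\beta_i}{8n}\le\frac{b_i}8.$$
By definition, $y_i^0\in[\frac14,\frac34]$, $\ c_i^0\ge\eta^2\beta_i/(2n)$ and $b_iy_i^0-c_i^0\ge b_i/4$. Hence $y_i\in[\frac18,\frac78]$ and $0\le c_i\le b_iy_i$. So Table 5 is well defined and its prices lie in $[0,b_i]$. All other prices lie in this interval by Claims 2 and 4 and the facts of Section 2.

The expected exposure and charge of $i$ in the correction block are
$$(1-\pi_\ell)\cdot(\text{those of }n\text{ default pages})+\pi_\ell\,(y_i^0,c_i^0)+(\varphi_i(\alpha),\psi_i(\alpha)).$$
The last term turns the expectations of the actual survey and main blocks into exactly those of the reference blocks. The total for the stage is therefore a sum of bid-independent mixtures of the following pairs:

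- free pages that do not depend on the bids;
- ladder auctions, namely the default and ideal pages;
- the test and nominal survey blocks, which are monotone by Claim 2 and carry Myerson prices;
- the pair $(y_i^0,c_i^0)$, which gives exposure $1/4$ for free and offers further exposures of $1/(2n)$ at the posted prices $\eta^2b_k$.

Each is truthful, so the stage is truthful. The same holds for stages $\ell\le\ell_0$, which need no correction. Because the pages appear in uniformly random order, each round has exactly $2^{-\ell}$ times the expected exposure and charge of its stage. ∎

### 5.2 Welfare Maximization

From now on, fix $v$ and $\alpha$ and let $b=v$. Constants may depend on this instance. A page is *optimal* if its expected welfare is $\sum_j\theta_jw_j$.

**Lemma 2.** *For all large $\ell$, the following hold on $\mathcal A_\ell$: the pilot ranking is optimal, every loser is remote, and every other trailer is near. Moreover, the expected number of non-optimal main pages in the whole infinite run is finite.*

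*Proof.* Eventually $\eta<\min_k\alpha_k$. On $\mathcal A_\ell$ we then have $x_k=(1+O(\eta^6))w_k$ and $\omega=(1+O(\eta^6))w_K$. The nonzero differences among the $w_k$ are fixed, and $\eta\to0$. This proves the first statement.

In the same way, the ideal page is optimal on $\mathcal B_\ell$. By (5) and Claim 3(b), the main page of stage $\ell+1$ is non-optimal with probability at most $2^{-\ell}\varepsilon_\ell$. It is shown at most $2^{\ell+1}$ times, and $\sum_\ell\varepsilon_\ell<\infty$. ∎

### 5.3 Sampling Complexity

**Lemma 3.** *In the first $T$ rounds, the expected number of non-optimal pages other than tests is $o(\log T)$. If $w_k<w_K<v_k$ and $j$ is the unique minimizer of $D_{k,j}/d_{k,j}$, then ad $k$ is displayed $(1+o(1))\log T/d_{k,j}$ times in expectation.*

*Proof.* Round $T$ lies in stage $L=\lfloor\log_2T\rfloor$. Main pages contribute $O(1)$ by Lemma 2.

Stage $\ell$ has only polynomially many other pages. By (5) and Claim 3(a), those in stages where $\mathcal A_\ell$ or certification fails contribute $O(1)$ in total. So do the finitely many stages before Lemma 2 applies.

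In the remaining stages, pages showing the leaders in order are optimal. So are insertions of a near trailer in slot $K$, since that trailer has $w_k=w_K$. Three kinds of non-test pages are left.

- There are $O(\sqrt L)$ pilot pages.
- Audits and their corrections use $\sum_\ell\pi_\ell\,O(\ell^{12})=O(1)$ pages in expectation.
- The survey insertions of each loser telescope to at most $N_L$.

With the parameters of stage $L$,
$$\mathbb EN_L\le\sum_{j=1}^{h-h_0}2^{-j}4^{h_0+j}+2^{h_0-h}4^h\le3\cdot2^{h_0+h}=O(\eta^{-4}L^{3/4})=o(L).$$
This proves the first statement.

If $w_k<w_K<v_k$, then $k$ is tested on $\mathcal A_\ell$ for large $\ell$. Uniformly on that event, $a_k\to\alpha_k$ and $q_k\to w_K/v_k$. Hence, for every slot $j$,
$$\nu_{k,j}\to\frac{\log2}{d_{k,j}},\qquad\hat D_{k,j}\to D_{k,j}>0.\tag{6}$$
A unique minimizer is eventually selected. Summing over the stages proves the second statement. ∎

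### 5.4 The Welfare Lost by Sampling

**Lemma 4.** *PACT satisfies $R(T)\le(C(v,\alpha)+o(1))\log T$.*

*Proof.* Every page loses between $0$ and $K$. By Lemma 3 and its proof, it suffices to count the tests of losers on $\mathcal A_\ell$ for large $\ell$. There the pilot ranking is optimal, so the tests of $k$ lose $\nu_kD_{k,j_k}$ in expectation.

If $v_k>w_K$, this tends to $\log2\cdot\min_jD_{k,j}/d_{k,j}$, by (6) and the choice of $j_k$.

If $v_k<w_K$, then eventually $b_k\le\tau_5$, and $k$ is not tested.

If $v_k=w_K$, then $q_k\to1$ and $a_k\to\alpha_k<1$. Since $\theta_1=1$, this gives $\nu_{k,1}\to0$. As $\nu_k\hat D_{k,j_k}\le\nu_{k,1}\hat D_{k,1}$ and $\hat D_{k,j}\to D_{k,j}>0$, the loss tends to zero.

Each stage thus contributes at most $(C+o(1))\log2$, and at most $1+\log_2T$ stages are involved. ∎

**Lemma 5** (after [13, 12]). *Every consistent algorithm has $\liminf R(T)/\log T\ge C(v,\alpha)$.*

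*Proof.* The loss of a page is $\sum_f\delta_f(w_1+\dots+w_f-W_f)$, where $W_f$ is the sum of the $w_i$ over its first $f$ slots. Suppose that these slots contain the set $X$ of losers. Their other occupants contribute at most $w_1+\dots+w_{f-|X|}$, so the bracket is at least $\sum_{k\in X}(w_f-w_k)$. If $n_{k,j}$ is the expected number of impressions of $k$ in slot $j$ up to round $T$, it follows that
$$R(T)\ge\sum_{k\text{ loser}}\ \sum_jn_{k,j}D_{k,j}.\tag{7}$$

Fix a loser $k$ with $v_k>w_K$. Form a second instance by changing its CTR to some $\alpha'\in(w_K/v_k,1)$. In the first instance, every page that shows $k$ loses at least a fixed positive amount. In the second, so does every page that omits $k$.

Let $E$ be the event that $k$ is shown at least $T/2$ times. Consistency gives $\Pr[E]\le T^{-1+o(1)}$ in the first instance and $\Pr'[E^c]\le T^{-1+o(1)}$ in the second. The chain rule and the data-processing inequality for relative entropy yield
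$$\sum_jn_{k,j}\,d(\theta_j\alpha_k,\theta_j\alpha')\ge d\big(\Pr[E],\Pr{}'[E]\big)\ge(1-o(1))\log T.$$
The contribution of $k$ to (7) is therefore at least
$$(1-o(1))\log T\cdot\min_j\frac{D_{k,j}}{d(\theta_j\alpha_k,\theta_j\alpha')}.$$
Let $\alpha'$ decrease to $w_K/v_k$, and sum over $k$. ∎

Lemma 4 shows that PACT is consistent, so Lemma 5 applies to it. Lemmas 1, 4 and 5 together prove Theorem 1.

## 6. CONCLUSIONS AND FUTURE WORK

In position auctions with unknown CTRs, eliciting the advertisers' values adds nothing to the leading term of the welfare loss on any fixed instance. This remains true when truthfulness is required exactly and in every round, the horizon is unknown, and all prices lie between zero and the bid.

The result is asymptotic. The constant $\ell_0$ is very large, convergence is slow, and we do not claim that the correction polynomials can be computed efficiently. A practical mechanism with the same limit would be valuable. We also leave open whether the constant can be attained without rebates when truthfulness must hold for each realization of the clicks, and what happens when the slot qualities must be learned as well.
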